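\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\axiom}[1]{\par\smallskip\noindent\textbf{#1.}}

\begin{document}

\begin{center}
{\Large\bf Vocabulary aggregation from one test profile}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
{\small
\noindent{\bf Abstract.} A vocabulary divides an open real interval into finitely many consecutive words. LiCalzi and Yasar show that a separable rule for aggregating vocabularies with the same words is strictly consistent, unanimous, anonymous, stable and continuous exactly when it picks each collective endpoint as an order statistic, with nondecreasing positions. We give a short, self-contained proof. The positions are read off one test profile, already in the right order, and one identity carries them to every other profile. No characterization of order statistics is invoked, and we never need to show beforehand that the rule selects one of its inputs.
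}

\section{Introduction}

Examiners turn marks into grades, and physicians turn blood pressure readings into diagnoses. In both cases the experts agree on how the underlying values are ordered, but may disagree on where one category stops and the next begins. A committee must then combine several lists of thresholds into one.

\citet{ly26} call such a list, with its labels, a \emph{vocabulary}. Their main theorem concerns \emph{separable} rules, which treat each threshold on its own, when all agents use the same words on an open interval. It says that five axioms single out the \emph{$p$-rules}: the $k$-th collective threshold is the $p_k$-th smallest of the individual $k$-th thresholds, with $p_1\le\dots\le p_m$. These rules generalize the endpoint rules for intervals of \citet{mil26}, whose own characterization assumes responsiveness instead of separability.

The proof by LiCalzi and Yasar imports a characterization of order statistics from the theory of ordinal aggregation; see \citet{orl81}, \citet{ovc96}, \citet{mar02} and the survey by \citet{mm09}. The shortest proof of that characterization known to us is in \citet[Theorems~5.2 and~5.4]{ovc08}, and covers more general linear orders. It has three steps. First, a rule that commutes with increasing bijections must select one of its inputs, since otherwise some bijection would fix the inputs and move the output. Second, another family of bijections shows that the selected position is the same whenever the inputs are distinct. Third, continuity settles ties. For vocabularies, a fourth step must show that the positions used for different thresholds are nondecreasing.

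Our proof dispenses with the first and the fourth step, and merges the other two. We give each agent a separate block of the line, let her place all her thresholds there, and ask only \emph{in which block} each collective threshold falls. The answers are automatically nondecreasing. Shrinking each block to a point then yields the value of the rule at any profile, with or without ties. It does not matter where the collective threshold lies within its block, and this is why no selection argument is needed.

Two ingredients have precedents. The passage by continuity from bijections to maps that collapse intervals appears in \citet[Proposition~4.2]{mm09}, and is mentioned by LiCalzi and Yasar. Generating all inputs from one reference input is the finite analog of generating all distributions from the uniform one through their quantile functions; see \citet{cha07} and \citet{flw23} for characterizations of quantiles by ordinal covariance. We use none of these results. Our contribution is the block argument; the theorems are those of \citet{ly26}.

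Section~\ref{sec2} gives an example and the model. Section~\ref{sec3} proves the main theorem and derives its version for symmetric rules. Section~\ref{sec4} lets agents leave some words unused. The appendix comments on unanimity.

\section{Setup}\label{sec2}

\subsection{An example}

The whole argument is visible in a small case.

\begin{example}\upshape
Three examiners divide the marks in $(0,100)$ into `fail', `pass' and `distinction'. They use a rule that satisfies the axioms of Section~\ref{sec31}, but we do not know which. We assign them the blocks $(0,30)$, $[30,60)$ and $[60,100)$, and test the rule on the thresholds $(10,20)$, $(40,50)$ and $(70,80)$. We are told only that the collective pass mark $c$ lies in the second block.

Suppose now that the examiners propose the pass marks $45$, $50$ and $60$. For small $\eps>0$, some increasing change of scale sends
$$10\mapsto 45+10\eps,\qquad 40\mapsto 50+40\eps,\qquad 70\mapsto 60+70\eps,\qquad c\mapsto 50+c\eps .$$
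The rule respects changes of scale, so it aggregates the first three images into the fourth. Letting $\eps\to0$, it aggregates $45$, $50$ and $60$ into $50$. The value of $c$ plays no role.
\end{example}

\subsection{The model}

Let $X\subseteq\mathbb{R}$ be a nonempty open interval, bounded or not. There are $n\ge1$ agents and $m+1\ge2$ ordered words. When every word covers a nonempty subinterval, the vocabulary of agent $i$ is described by its \emph{endpoints} $s_i^1<\dots<s_i^m$ in $X$. If this holds for all agents, the vocabularies are \emph{homogeneous}.

A \emph{profile} is the $n\times m$ matrix $M=(s_i^k)$. Its $k$-th column is $M^k$, and $M^k_{(q)}$ is the $q$-th smallest entry of that column, counting repetitions. The set $\cM$ of homogeneous profiles is open in $\mathbb{R}^{nm}$, because it is defined by strict inequalities.

An \emph{aggregation rule} is a map $f:\cM\to X^m$. It is \emph{separable} if its $k$-th component depends only on the $k$-th column, so that we can write $f(M)=\big(f^1(M^1),\dots,f^m(M^m)\big)$.

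\section{Homogeneous vocabularies}\label{sec3}

\subsection{Axioms}\label{sec31}

The axioms are taken from \citet{ly26}, and each is imposed at every profile $M$. The first comes in two strengths: collective words are correctly ordered and, in the strict version, none is empty.

\axiom{Consistency} $f^1(M^1)\le\dots\le f^m(M^m)$.
\axiom{Strict consistency} $f^1(M^1)<\dots<f^m(M^m)$.
\smallskip

The next two say that agreement is respected and that names are irrelevant.

\axiom{Unanimity} If all entries of $M^k$ equal $s$, then $f^k(M^k)=s$.
\axiom{Anonymity} Permuting the rows of $M$ leaves $f(M)$ unchanged.
\smallskip

The last two say that the scale is ordinal and that small changes have small effects. Let $\Phi^\uparrow$ be the set of increasing bijections of $X$, acting on matrices and vectors entry by entry.

\axiom{Stability} $f(\varphi(M))=\varphi(f(M))$ for all $\varphi\in\Phi^\uparrow$.
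\axiom{Continuity} The map $f$ is continuous.
\smallskip

The only fact about $\Phi^\uparrow$ needed for the main result is linear interpolation: \emph{a strictly increasing map $\varphi$ from a finite set $F\subset X$ into $X$ extends to a member of $\Phi^\uparrow$}. Indeed, pick $u<v$ in $X$ with $F\cup\varphi(F)\subset(u,v)$. Join the points $(u,u)$, $(t,\varphi(t))$ for $t\in F$, and $(v,v)$ by segments from left to right, and use the identity outside $[u,v]$.

\subsection{Main result}

Given integers $1\le p_1\le\dots\le p_m\le n$, the associated \emph{$p$-rule} is
$$f(M)=\big(M^1_{(p_1)},\dots,M^m_{(p_m)}\big).$$
The following is Theorem~1 in \citet{ly26}.

\begin{thm}\label{thm1}
Let $f:\cM\to X^m$ be separable. Then $f$ satisfies strict consistency, unanimity, anonymity, stability and continuity if and only if it is a $p$-rule.
\end{thm}

\begin{proof}
\emph{Necessity.} Partition $X$ into consecutive intervals $J_1<\dots<J_n$ of positive length, and fix a profile $A$ in which all endpoints of agent $i$ lie in $J_i$. Let $c=f(A)$ and define $p_k$ by $c^k\in J_{p_k}$. By consistency, $p_1\le\dots\le p_m$.

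Take any profile $M$ and any $k$. By anonymity, we may assume that the column $x=M^k$ satisfies $x_1\le\dots\le x_n$. We must show that $f^k(x)=x_{p_k}$. On the finite set $F$ of all entries of $A$ and $c$, put
\begin{equation}\label{eq1}
\varphi_\eps(t)=x_i+\eps t\qquad\text{for } t\in F\cap J_i .
\end{equation}
For small $\eps>0$, this map is strictly increasing and takes values in the open interval $X$, so it extends to a member of $\Phi^\uparrow$. Stability at $A$ gives
\begin{equation}\label{eq2}
f^k(x+\eps A^k)=x_{p_k}+\eps c^k .
\end{equation}
By separability, the left side is also the $k$-th collective endpoint at the profile obtained from $M$ by adding $\eps A^k$ to column $k$, which lies in $\cM$ for small $\eps$. Letting $\eps\to0$, continuity gives $f^k(x)=x_{p_k}$.

\emph{Sufficiency.} Order statistics are unanimous, symmetric and continuous, and commute with increasing maps. For $k<m$, each entry of $M^k$ is smaller than the corresponding entry of $M^{k+1}$. Hence $M^k_{(p_k)}<M^{k+1}_{(p_k)}\le M^{k+1}_{(p_{k+1})}$, which is strict consistency.
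\end{proof}

The proof of necessity does not use unanimity, and it uses only weak consistency, at the single profile $A$.

\subsection{Symmetric rules}

One may also ask that the direction of the scale be irrelevant. When $\varphi$ is a decreasing bijection of $X$, the rows of $\varphi(M)$ and the vector $\varphi(f(M))$ are written in reverse, so that they increase again.

\axiom{Strong stability} $f(\varphi(M))=\varphi(f(M))$ for all monotone bijections $\varphi$ of $X$.
\smallskip

A $p$-rule is \emph{symmetric} if $p_k+p_{m+1-k}=n+1$ for all $k$. The next result is Theorem~2 in \citet{ly26}, and we deduce it from Theorem~\ref{thm1} as they do.\footnote{Their parity condition is not needed for the equivalence. Symmetric $p$-rules exist exactly when $m$ is even or $n$ is odd; otherwise both classes of rules are empty.}

\begin{thm}\label{thm2}
Let $f:\cM\to X^m$ be separable. Then $f$ satisfies strict consistency, unanimity, anonymity, strong stability and continuity if and only if it is a symmetric $p$-rule.
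\end{thm}

\begin{proof}
By Theorem~\ref{thm1}, we need only decide which $p$-rules commute with a decreasing bijection $\varphi$. Let $\ell=m+1-k$. Column $\ell$ of $\varphi(M)$ is $\varphi(M^k)$, so the $\ell$-th entries of $f(\varphi(M))$ and $\varphi(f(M))$ are $\varphi\big(M^k_{(n+1-p_\ell)}\big)$ and $\varphi\big(M^k_{(p_k)}\big)$. They agree for all $M$ if $p_k+p_\ell=n+1$, and they differ at $M=A$ otherwise.
\end{proof}

\section{Heterogeneous vocabularies}\label{sec4}

An unused word is recorded by a repeated endpoint, or by an endpoint at the boundary. Let $\overline X=X\cup\{\inf X,\sup X\}$, with the order topology. Let $\overline{\cM}$ be the set of profiles whose rows are nondecreasing sequences in $\overline X$ with at least one entry in $X$; the last condition says that every agent uses at least two words. Members of $\Phi^\uparrow$ act on $\overline X$ by fixing the two boundary points. The axioms and the $p$-rules are defined as before.

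The same test profile proves Theorem~3 in \citet{ly26}.

\begin{thm}\label{thm3}
Let $f:\overline{\cM}\to\overline X^{\,m}$ be separable. Then $f$ satisfies consistency, unanimity, anonymity, stability and continuity if and only if it is a $p$-rule.
\end{thm}

\begin{proof}
Sufficiency follows as in Theorem~\ref{thm1}, with weak inequalities. For necessity, take $A$ and $c=f(A)$ as before. Suppose that some $c^k$ is a boundary point. Choose $M\in\cM$ with a constant $k$-th column $x=(s,\dots,s)$, and define $\varphi_\eps$ by \eqref{eq1} on the entries of $A$. Its extension fixes $c^k$, so stability gives $f^k(x+\eps A^k)=c^k$. In the limit $f^k(x)=c^k\ne s$, against unanimity.

Thus $c\in X^m$, and the proof of Theorem~\ref{thm1} shows verbatim that $f$ agrees with a $p$-rule on $\cM$. Both rules are continuous and $\cM$ is dense in $\overline{\cM}$, so they agree everywhere.
\end{proof}

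This argument also extends Theorem~\ref{thm1} to a closed or half-open interval with interior $X$. Its increasing bijections fix the boundary points, and $\cM$ is again dense in its set of profiles.

\appendix
\section{Appendix}

\subsection{The role of unanimity}

On an open interval, the proof of Theorem~\ref{thm1} shows that unanimity follows from the other assumptions. The same is known for a single aggregation function; see \citet[Theorem~5.4]{ovc08}. The example given by \citet[Appendix~A.2]{ly26} for the independence of unanimity sets $f^1$ equal to $\inf X$, and so does not take values in $X^m$.

That example does apply to Theorem~\ref{thm3}. Replacing the first component of a $p$-rule with the constant $\inf X$ preserves every assumption of that theorem except unanimity. Accordingly, our proof uses unanimity only to keep $f(A)$ off the boundary.

\end{document}
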